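\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vectorised}{vec}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{Matrix recovery from bilinear measurements\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a $J\times K$ matrix takes at least $JK$ linear measurements.
Pacholska, Adam, Scholefield and Vetterli determined when $JK$ bilinear
measurements at random times are enough. Their proof expands a determinant over
classes of permutations and then bounds its zero set by induction.

We prove the same theorem, under the same assumptions, with no determinant and
no induction. Almost surely, a redundant measurement would be redundant at every
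other time as well. The measurements in a linear relation would therefore span
more dimensions than the relation allows.

The argument also covers arbitrary measurement vectors and any number of
measurements.
\end{abstract}

\section{Introduction}

A vector-valued signal is often observed one linear combination at a time, with
no two observations simultaneous. If its $J$ components are combinations of $K$
known functions, each observation is a bilinear measurement of a $J\times K$
matrix of coefficients. This happens in time
encoding~\cite{adam2020,adam2021} and in range-only
localisation~\cite{relax}.

Some of these measurements may be wasted: a fixed combination of the components
has only $K$ degrees of freedom, however often it is sampled. Pacholska, Adam,
Scholefield and Vetterli~\cite[Theorem~1]{source} showed that, for random times
and combinations in general position, this is the only obstruction. Their proof
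has four steps: a block expansion of a $JK\times JK$ determinant, a
factorisation of its terms, an inductive lemma on zero sets of sums of products,
and a partition of the measurement vectors into $K$ bases. We know of no shorter
published proof.

The question also belongs to an older theory, that of choosing independent
vectors from prescribed subspaces, which goes back to Rado~\cite{rado}.
Lov\'asz~\cite{lovasz} gave a min--max formula for the rank of vectors chosen in
\emph{generic position}; see Tanigawa~\cite[Section~2.3]{tanigawa}, who applies
it to rigidity, and Huang, Wang and Wang~\cite[Lemma~2.4]{huang} for a short
inductive proof. One could derive the theorem of~\cite{source} by checking
generic position, proving that formula and evaluating its minimum. We borrow the
notion of generic position, but the formula turns out to be unnecessary. It is
enough to look at a single linear relation, and the whole proof then uses only
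elementary linear algebra and one application of Fubini's theorem.

Section~\ref{sec:problem} fixes the notation and the assumptions.
Section~\ref{sec:bilinear} contains the proof, followed by two consequences for
other sets of measurements.

\section{Problem statement}
\label{sec:problem}

An unknown matrix $\vect C\in\R^{J\times K}$ is observed through the numbers
\begin{equation}
\label{eq:measurements}
b_n=\vect g_n^\top\vect C\vect f(t_n),\qquad n=0,\dots,N-1.
\end{equation}
Here the vectors $\vect g_n\in\R^J$ are fixed, the times $t_n$ lie in an
interval $\mathcal I\subseteq\R$, possibly unbounded, and
$\vect f=(f_0,\dots,f_{K-1})^\top$ is a measurable function from $\mathcal I$
to $\R^K$. All of these are known. Put
\[
\vect V_n=\vect g_n\vect f(t_n)^\top\in\R^{J\times K}.
\]
Then $b_n=\vectorised(\vect V_n)^\top\vectorised(\vect C)$, where $\vectorised$
lists the entries of a matrix in a vector. So the measurements determine
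$\vect C$ exactly when the $\vect V_n$ span $\R^{J\times K}$. As $\vectorised$
is an isomorphism, we work with the matrices themselves.

\subsection{General Assumptions}

Write $\mathcal A=\{\vect a_0,\dots,\vect a_{M-1}\}$ for the set of distinct
vectors among the $\vect g_n$. The assumptions are those of~\cite{source}.
\begin{enumerate}
\item[(A1)] For each non-zero $\vect c\in\R^K$, the zeros of
$t\mapsto\vect c^\top\vect f(t)$ form a set of Lebesgue measure zero.
\item[(A2)] The times $(t_0,\dots,t_{N-1})$ have a joint density on
$\mathcal I^N$. They need not be independent.
\item[(A3)] Any $J$ distinct elements of $\mathcal A$ are linearly independent.
\end{enumerate}
In~\cite{source}, (A1) is expressed by taking the $f_k$ linearly independent in
a function space whose non-zero elements vanish only on null sets, and the law
in (A2) is called continuous.\footnote{The proof in~\cite{source} excludes a
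Lebesgue-null set of times, and so does ours. Some exceptional set is
unavoidable when $K>1$: if all the times coincide, the $\vect V_n$ span at most
$J$ dimensions.}

As in~\cite{source}, the scalars may be complex. With $\vect c\in\mathbb C^K$ in
(A1), every argument below holds over $\mathbb C$ as written.

\section{Bilinear Measurements}
\label{sec:bilinear}

We begin with the critical case, in which there are as many measurements as
unknowns.

\begin{thm}[Basis of bilinear measurements~\cite{source}]
\label{thm:main}
Assume \textup{(A1)--(A3)} and let $N=JK$. If no vector occurs more than $K$
times among the $\vect g_n$, then $\vect V_0,\dots,\vect V_{N-1}$ form a basis
of $\R^{J\times K}$ with probability one. Otherwise they are linearly dependent
for every choice of times.
\end{thm}

We need one tool. For a set of indices $S\subseteq\{0,\dots,N-1\}$, let
\[
W_S=\spn\{\vect V_n:n\in S\},\qquad U_S=\spn\{\vect g_n:n\in S\}.
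\]
The lemma says that if some measurements determine another one, then they
determine everything that can be measured with its vector $\vect g_n$.

\begin{lemma}[Generic position]
\label{lemma:generic}
Assume \textup{(A1)} and \textup{(A2)}. With probability one, for every set $S$
and every index $n\notin S$,
\begin{equation}
\label{eq:generic}
\vect V_n\in W_S
\quad\Longrightarrow\quad
\vect g_n\vect x^\top\in W_S\ \text{ for all }\vect x\in\R^K.
\end{equation}
\end{lemma}

We deduce the theorem first and prove the lemma in
Section~\ref{sec:technical}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K+1$ of the $\vect g_n$ equal $\vect a$, the corresponding $\vect V_n$ lie
in the space $\{\vect a\vect x^\top:\vect x\in\R^K\}$ of dimension at most $K$,
so they are dependent.

Now let no vector occur more than $K$ times. Then $M\ge N/K=J$, so by (A3) any
$d$ distinct elements of $\mathcal A$ span a space of dimension $\min(d,J)$. If
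a set $S$ involves exactly $d$ distinct vectors $\vect g_n$, then $|S|\le Kd$
and $|S|\le KJ$. Hence
\begin{equation}
\label{eq:count}
|S|\le K\dim U_S\qquad\text{for every }S.
\end{equation}

Fix times for which the conclusion of Lemma~\ref{lemma:generic} holds, and
suppose that $\sum_{n\in S}\alpha_n\vect V_n=0$, with $S$ non-empty and every
$\alpha_n\neq0$. For each $n\in S$ we have
$\vect V_n\in W_{S\setminus\{n\}}$, so the lemma gives
$\vect g_n\vect x^\top\in W_S$ for all $\vect x$. In particular, $W_S$ contains
the matrix with $\vect g_n$ in any one column and zeros elsewhere. It therefore
contains every matrix whose $K$ columns lie in $U_S$, and
\[
\dim W_S\ \ge\ K\dim U_S\ \ge\ |S|.
\]
This is impossible, because $W_S$ is spanned by $|S|$ dependent matrices. So the
$JK$ matrices $\vect V_n$ are independent, and they form a basis.
\end{proof}

\subsection{Technical proof}
\label{sec:technical}

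\begin{proof}[Proof of Lemma~\ref{lemma:generic}]
There are finitely many pairs $(S,n)$, so it suffices to treat one. Let
$E\subseteq\mathcal I^N$ be the set of times at which \eqref{eq:generic} fails.
It is measurable, since membership in a span is an equality of two ranks, and
$\vect x$ need only run over a basis.

Fix all the times except $t_n$. As $n\notin S$, this fixes $W_S$, and with it
the subspace
\[
X=\{\vect x\in\R^K:\vect g_n\vect x^\top\in W_S\}.
\]
If $X=\R^K$, then \eqref{eq:generic} holds for every $t_n$. Otherwise, choose
$\vect c\neq0$ such that $\vect c^\top\vect x=0$ on $X$. Failure of
\eqref{eq:generic} requires $\vect f(t_n)\in X$, hence
$\vect c^\top\vect f(t_n)=0$, and by (A1) this confines $t_n$ to a null set. By
Fubini's theorem $E$ is null, and by (A2) it has probability zero.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Application: Other Sets of Measurements}

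In practice $N$ is rarely equal to $JK$. The theorem then gives the counting
condition that appears in the time encoding application of~\cite{source}.

\begin{corollary}[Any number of measurements]
Assume \textup{(A1)--(A3)}, and let $\vect a_m$ occur $k_m$ times among the
$\vect g_n$. If
\[
\sum_{m=0}^{M-1}\min(k_m,K)\ge JK,
\]
then the measurements \eqref{eq:measurements} determine $\vect C$ with
probability one. Otherwise they determine it for no choice of times.
\end{corollary}

\begin{proof}
If the inequality holds, select $JK$ indices that use no vector more than $K$
times. Their times again have a joint density, so Theorem~\ref{thm:main}
applies. Conversely, the $\vect V_n$ with $\vect g_n=\vect a_m$ span at most
$\min(k_m,K)$ dimensions, so the sum bounds the dimension of the span of all the
$\vect V_n$.
\end{proof}

Assumption (A3) was used only to obtain \eqref{eq:count}. Without it, the same
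proof gives the criterion that Lov\'asz's formula would also yield.

\begin{corollary}[Arbitrary measurement vectors]
Assume \textup{(A1)} and \textup{(A2)}, with $N$ and the $\vect g_n$ arbitrary.
If \eqref{eq:count} holds, then the $\vect V_n$ are linearly independent with
probability one. Otherwise they are dependent for every choice of times.
\end{corollary}

\begin{proof}
The last paragraph of the proof of Theorem~\ref{thm:main} derives independence
from \eqref{eq:count} and Lemma~\ref{lemma:generic} alone. Conversely, every
matrix in $W_S$ has its columns in $U_S$. So if $|S|>K\dim U_S$, then
$|S|>\dim W_S$.
\end{proof}

\section*{Contributions}

Theorem~\ref{thm:main} and the counting condition are due to Pacholska, Adam,
Scholefield and Vetterli~\cite{source}. Property \eqref{eq:generic} is
Lov\'asz's generic position~\cite{lovasz}, in the form given
in~\cite[equation~(4)]{tanigawa}. Passing to the support of a linear relation is
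a standard device of matroid theory, and freezing all sample points but one is
standard in random interpolation; see, for example,~\cite{xu}. The contribution
of this note is to show that these ideas alone give a short, self-contained
proof of the theorem. No result from the cited works is used in the proofs.

\end{document}
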